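\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Not}{{\sf not}\,}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\mk}{\mathrm{mk}}

\title{\Large Recycling Computed Answers with One Literal per Even Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and You showed that the answers computed by their goal rewrite systems can be recycled without losing soundness or completeness under the partial stable model semantics. The price is that an answer records every literal of its proof. For finite propositional normal programs, we show that one literal per even loop is enough: the least one, in a fixed order of the atoms, at which the loop changes sign. Recycling is sound and complete whenever at least these literals are kept, so the theorem of Lin and You is the case where nothing is discarded. If exactly these literals are kept and subsumed answers are deleted, recycling leaves the answers unchanged. Given $k$ atoms that meet all even cycles of the program, a variant stores at most $3^k$ answers per literal, whereas the original systems can need exponentially many already for $k=0$. In the worst case, $\Omega(3^k/k)$ stored answers are necessary for the rewrite system to remain sound and complete on conjunctive queries.
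\end{abstract}

\section{Introduction}

Suppose that a goal-directed procedure has proved an observation $q$, and that $q$ later turns up as a subgoal of another observation. How much of the proof of $q$ must have been kept if we are to avoid proving it again?

For logic programs under the partial stable model semantics \cite{prz}, the two extremes are understood. Keeping only the fact that $q$ was proved is unsound, as an example of Dix \cite{dix} shows. Keeping the set of all literals in the proof, called its {\em context}, is enough. This is the main theorem of Lin and You \cite{ly07}, for the rewrite systems they introduced in \cite{ly02}. Contexts are expensive, however. Proofs that differ in irrelevant details are stored separately, and even an acyclic program without negation can give one atom exponentially many incomparable contexts.

In this paper we strengthen their theorem by showing that most of a context can be discarded. As in their theorem, programs are finite, propositional and normal. Fix any order of the atoms. When a derivation closes an even loop, consider the literals of the loop that are followed by a literal of the opposite sign, and call the least of them the {\em mark} of the loop. The mark is read off the loop itself and needs no analysis of the program. We prove the following.
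\begin{itemize}
\item Recycling is sound and complete if contexts keep the marks, whatever else they keep or discard, and subsumed answers may be deleted at any time (Theorem~\ref{main}).
\item If only the marks are kept, the minimal answers to a goal do not depend on what has been recycled (Theorem~\ref{invariance}). In \cite{ly07}, answers are shown to be unchanged when only failures are recycled.
\item Given $k$ atoms that meet every even cycle of the dependency graph, marks can instead be chosen on these atoms. A literal then needs at most $3^k$ stored answers (Theorem~\ref{upper}), where full contexts may need exponentially many for $k=0$. For recycling in conjunctive queries, this bound is optimal in the worst case up to a factor $O(k)$ (Theorem~\ref{lower}).
\end{itemize}

Storing minimal sets of assumptions in place of proofs is familiar from assumption-based truth maintenance \cite{dekleer}. In logic programming, tabling has been combined with abduction by Alferes, Pereira and Swift \cite{abdual} and by Saptawijaya and Pereira \cite{tabdual}. There the assumptions are abducibles designated in advance. Goal-directed answer set procedures \cite{marple} let even loops succeed, as the systems of Lin and You do, and they too test consistency on all the literals of a proof.

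It is also known that even cycles are the source of multiple models. Lin and Zhao \cite{linzhao} bound the number of stable models in terms of the number of even cycles. Trinh, Benhamou, Soliman and Fages \cite{trinh} bound the numbers of stable and partial stable models in terms of a set of atoms that meets these cycles. Such sets serve as backdoors in argumentation and answer set programming \cite{ordyniak,fichte}. Those results count or compute models. Recycling poses a different problem: two proofs, found independently and then mostly forgotten, must still be seen to conflict. Examples~\ref{dixexample} and~\ref{wrongmark} show that two natural ways of choosing one literal per loop fail to ensure this.

Our proofs use justification graphs \cite{denecker,pontelli}. The device of playing a justification against one for the complementary literal comes from the game view of justifications \cite{marynissen}, and judging a cycle by its least element is the idea behind parity games \cite{emerson,zielonka}. To our knowledge, marks and the resulting recycling theorems are new.

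Section~\ref{semantics} fixes the semantics and Section~\ref{review} recalls the systems of Lin and You. Section~\ref{result} introduces marks and proves the main theorems, and Section~\ref{abduction} applies them to abduction. Section~\ref{strategy} bounds the cost of recycling, and Section~\ref{limits} gives the lower bounds.

\section{Logic Program Semantics}
\label{semantics}

Let ${\cal L}$ be a finite set of atoms. A {\em literal} is an atom $a$ or its negation $\neg a$, and $\bar l$ is the complement of the literal $l$. A set of literals is {\em consistent} if it contains no complementary pair. A {\em program} $P$ is a finite set of rules
$$a \leftarrow b_1,\ldots,b_m,\Not c_1,\ldots,\Not c_n.$$
This is a rule {\em for} $a$, and its {\em body} is the set $\{b_1,\ldots,b_m,\neg c_1,\ldots,\neg c_n\}$.

We use the alternating fixpoint definition of the semantics \cite{youyuan}. For $N\subseteq{\cal L}$, let $\Cn(N)$ be the set of atoms derivable by the rules whose negated atoms all lie in $N$. The {\em stage} of an atom in $\Cn(N)$ is the round of forward chaining in which it is first derived. Put $F_P(N)={\cal L}\setminus\Cn(N)$. The operator $F_P$ is antimonotone, so $F_P^2$ is monotone. A {\em partial stable model} is a set
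$$M=\Cn(N)\cup\{\neg a\mid a\in N\},\quad\mbox{where } N=F_P^2(N)\mbox{ and } N\subseteq F_P(N).$$
It is consistent by the last condition. The least fixpoint of $F_P^2$ gives one such model, the {\em well-founded model}.

The {\em dependency graph} of $P$ has the atoms as vertices. For each rule as above, it has a positive edge from $a$ to each $b_i$ and a negative edge from $a$ to each $c_i$. In this paper a {\em cycle} of a graph repeats no vertex, while a {\em closed walk} may. Every edge of a closed walk lies on a cycle made of edges of that walk. An {\em even cycle} is a cycle with a nonzero even number of negative edges.

\section{Goal Rewrite Systems}
\label{review}

This section recalls the framework of \cite{ly02,ly07}.

A {\em goal} is a formula built from literals by $\wedge$ and $\vee$. A set $S$ of literals {\em satisfies} a goal if the goal is true when exactly the literals in $S$ are counted as true. Formulas derived from a goal may also contain the constants $F$ and $T(C)$, where $C$ is a consistent set of literals called a {\em context}.

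\subsection{Rewrite rules}

Each occurrence of a literal $g_n$ has a {\em rewrite chain} $G=g_1\prec\cdots\prec g_n$, where $g_1$ occurs in the initial goal and $g_{j+1}$ was produced by rewriting $g_j$. We also write $G$ for the set of these literals.

If the atom of $g_n$ is that of an earlier $g_j$, then $g_n$ is a {\em loop literal} and $g_j\prec\cdots\prec g_n$ is a {\em loop}. The loop is {\em odd} if $g_n=\bar g_j$. If $g_n=g_j$, it is {\em positive} when all its literals are atoms, {\em negative} when none is, and {\em even} otherwise. Chains stop at loop literals, so $g_1,\ldots,g_{n-1}$ have distinct atoms.

Some literals may have a {\em computed rule}, which stores an earlier answer. An occurrence of $l$ with chain $G$ is rewritten by the first of the following that applies.
\begin{itemize}
\item {\em Loop rules.} A loop literal becomes $F$ if its loop is positive or odd, and $T(G)$ if its loop is negative or even.
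\item {\em Recycling rule.} If $l$ has the computed rule $l\rightarrow T(D_1)\vee\cdots\vee T(D_m)$, it becomes the disjunction of those $T(G\cup D_j)$ for which $G\cup D_j$ is consistent.
\item {\em Literal rewriting.} Let $B_1,\ldots,B_r$ be the bodies of the rules for the atom $a$ of $l$. Then $a$ becomes $\bigvee_j\bigwedge_{x\in B_j}x$, and $\neg a$ becomes $\bigwedge_j\bigvee_{x\in B_j}\bar x$.
\end{itemize}
An empty disjunction is $F$ and an empty conjunction is $T(G)$.

The {\em simplification rules} delete a disjunct $F$, replace a conjunction containing $F$ by $F$, and distribute $\wedge$ over $\vee$. They also replace $T(C_1)\wedge T(C_2)$ by $T(C_1\cup C_2)$ if this union is consistent, and by $F$ otherwise.

A {\em result} of a goal is a formula $T(C_1)\vee\cdots\vee T(C_m)$ to which it can be rewritten, the case $m=0$ being $F$. A {\em series} is a sequence of systems $R^0,R^1,\ldots$ for one program. The system $R^0$ has no computed rules. To obtain $R^{i+1}$ from $R^i$, we choose any set of literals and give each chosen literal $p$ the computed rule $p\rightarrow E$, where $E$ is a result of $p$ in $R^i$.

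\subsection{Previous results}

\begin{theorem}[Lin and You \cite{ly07}]
\label{old}
Let $T(C_1)\vee\cdots\vee T(C_m)$ be a result of a literal $g$ in $R^i$. Every $C_j$ contains $g$ and is contained in a partial stable model, and every partial stable model containing $g$ contains some $C_j$.
\end{theorem}

The case $i=0$ is from \cite{ly02}. Our proofs use neither result.

\section{Goal Rewrite Systems with Marks}
\label{result}

Two examples show what has to be overcome.

\begin{example}
\label{dixexample}
Consider the program of Dix \cite{dix}:
$$a\leftarrow\Not b.\qquad b\leftarrow c,\Not a.\qquad c\leftarrow a.$$
The goal $c$ succeeds through the even loop $a\prec\neg b\prec a$, with context $\{c,a,\neg b\}$. The goal $b$ belongs to no partial stable model. It is rewritten to $c\wedge\neg a$, and the second conjunct succeeds through the even loop $b\prec\neg a\prec b$. Only the conflict between the two loops makes $b$ fail.

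If $c$ is stored with the context $\{c\}$, the conflict is lost. It is also lost if each loop is represented by its loop literal, since these are $a$ and $b$. It survives if both loops are represented by their literal on the atom $a$. The two derivations must therefore agree on an atom, although they enter the cycle at different places.
\end{example}

\begin{example}
\label{lost}
Lin and You observe that recycling can create contexts. It can also lose them. Take
$$g\leftarrow\Not b,p.\qquad b\leftarrow\Not p.\qquad p\leftarrow g,y.\qquad p.\qquad y.$$
In $R^0$ the goal $g$ has the contexts $\{g,\neg b,p\}$ and $\{g,\neg b,p,y\}$. The second uses the even loop $g\prec\neg b\prec p\prec g$. The computed rule for $p$ is $p\rightarrow T(\{p\})$, because the first rule for $p$ leads to the positive loop $p\prec g\prec p$. Once it is recycled, $g$ has only the first context.

The completeness argument in the arXiv version of \cite{ly07} asserts that every context of $R^i$ reappears in $R^{i+1}$. That step thus needs repair, although Theorem~\ref{old} is correct. We shall see that the minimal contexts are preserved.
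\end{example}

\subsection{Marks and policies}

A step $l\prec l'$ {\em follows} the dependency edge from the atom of $l$ to that of $l'$ which is negative if the signs of $l$ and $l'$ differ, and positive otherwise. The steps $l\prec l'$ and $\bar l\prec\overline{l'}$ follow the same edge. The steps of an even loop follow an even cycle.

Fix a linear order on ${\cal L}$ and a set $\Gamma$ of dependency edges. We call $\Gamma$ {\em adequate} if it contains an edge of every even cycle. The {\em default} choice is the set of all negative edges, which is always adequate.

\begin{definition}[Mark]
Consider the steps $l\prec l'$ of a negative or even loop that follow an edge of $\Gamma$. Among their first literals $l$, the one with the least atom is the {\em mark} of the loop. If there is no such step, the loop has no mark.
\end{definition}

If $\Gamma$ is adequate, every even loop has a mark. Under the default choice, negative loops have none, and the marks are those described in the Introduction.

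\begin{definition}[Policy]
A {\em policy} $\rho$ assigns to each chain $G$ a set $\rho(G)\subseteq G$. If $G$ ends in a negative or even loop that has a mark, $\rho(G)$ must contain that mark. The {\em full} policy is $\rho(G)=G$. The {\em lean} policy keeps the required mark, if there is one, and nothing else.
\end{definition}

A system with policy $\rho$ is as in Section~\ref{review}, with two changes. First, $T(G)$ is replaced by $T(\rho(G))$, and $G\cup D_j$ by $\rho(G)\cup D_j$. Second, the following rule may be applied at any time.

\medskip
\noindent{\bf Absorption Rule:} Delete a disjunct $T(C')$ if the same disjunction has another disjunct $T(C)$ with $C\subseteq C'$.
\medskip

A result is {\em reduced} if absorption does not apply to it. From now on, each system of a series may have its own policy, while the order and $\Gamma$ stay fixed. A series is {\em lean} or {\em full} if all its policies are. The series of Lin and You are the full series in which absorption is never used. In a lean system, facts succeed with $T(\emptyset)$, and the recycling rule just substitutes the stored answer.

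\begin{example}
\label{wrongmark}
It may seem simpler to keep the literal with the least atom on each even loop, regardless of signs, and nothing else. This is unsound. Take the order $x<y<a<b<c$ and the program
$$
\begin{array}{llll}
a\leftarrow\Not b. & b\leftarrow\Not a. & b\leftarrow x. & x\leftarrow c.\\
a\leftarrow\Not c. & c\leftarrow\Not a. & c\leftarrow y. & y\leftarrow b.
\end{array}
$$
One proof of $\neg a$ has the chains
$$\neg a\prec b\prec x\prec c\prec\neg a,\qquad \neg a\prec c\prec y\prec b\prec\neg a,$$
and would keep $\{x,y\}$. One proof of $\neg b$ has the chains
\begin{gather*}
\neg b\prec a\prec\neg b,\qquad \neg b\prec\neg x\prec\neg c\prec a\prec\neg c,\\
\neg b\prec\neg x\prec\neg c\prec\neg y\prec\neg b,
\end{gather*}
and would keep $\{a\}$. So $\neg a\wedge\neg b$ would succeed, although every partial stable model containing $\neg b$ contains $a$. With the default marks, the two proofs keep $\{\neg a\}$ and $\{a\}$, and the conflict is found.
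\end{example}

As in \cite{ly07}, we describe derivations by trees. A {\em d-tree} is grown from a literal by treating each node, with label $l$ and chain $G$, as follows.
\begin{itemize}
\item If $l$ is a loop literal, the loop must be negative or even. The node is a {\em loop leaf} and contributes $\rho(G)$.
\item Otherwise, if $l$ has a computed rule, one of its contexts $D$ must be chosen. The node is a {\em recycled leaf} and contributes $\rho(G)\cup D$.
\item Otherwise, if $l=a$, a rule for $a$ must be chosen, and the node gets a child for each body literal. If $l=\neg a$, it gets a child for each rule for $a$, labelled by the complement of a chosen body literal. If this gives no children, the node contributes $\rho(G)$.
\end{itemize}
For a goal, we select one disjunct of each disjunction and grow a d-tree from each remaining literal. If the union of all contributions is consistent, it is an {\em outcome} of the goal.

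\begin{lemma}
\label{outcomes}
Every goal has a reduced result. The contexts of any result are outcomes, and every outcome contains one of them. Hence a reduced result lists exactly the minimal outcomes.
\end{lemma}

\begin{proof}
Chains have at most $|{\cal L}|+1$ literals. So all literals can be eliminated, and the remaining formula can be simplified from the inside out.

Assign a family of sets to each derived formula. An occurrence of a literal gets the consistent unions of contributions of the d-trees grown from it under its chain. The constants $F$ and $T(C)$ get $\emptyset$ and $\{C\}$. A disjunction gets the union of the two families, and a conjunction gets the consistent unions of one member of each. The family of the initial goal is its set of outcomes.

Every rule other than absorption preserves the family of the rewritten subformula. Absorption replaces it by a subfamily with the same minimal members, and the operations for $\vee$ and $\wedge$ preserve this relation between families. The claim follows by induction on the rewrite sequence.
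\end{proof}

\subsection{Proof graphs}

A {\em support} of an atom $a$ is the body of a rule for $a$. A {\em support} of $\neg a$ is a set formed by choosing a body literal from each rule for $a$ and taking the complements.

\begin{definition}[Proof graph]
A {\em proof graph} $\Pi$ is a finite directed graph with nodes labelled by literals, such that
\begin{itemize}
\item[(P1)] the labels of the successors of each node form a support of its label;
\item[(P2)] the labels on each cycle have distinct atoms, and at least one of them is negative.
\end{itemize}
Thus every cycle is a negative or even loop. We write $\lit(\Pi)$ for the set of labels and $\mk(\Pi)$ for the set of marks of cycles. The graph is {\em uniform} if $\lit(\Pi)$ is consistent and no two nodes have the same label.
\end{definition}

In general, a proof graph may contain complementary labels, and it may support the same literal differently at different nodes. Both possibilities arise when independent proofs are put together. The following lemma is the key to the paper.

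\begin{lemma}[conflicts reach the marks]
\label{conflict}
Let $\Gamma$ be adequate and let $\Pi$ be a proof graph. If $\mk(\Pi)$ is consistent, so is $\lit(\Pi)$.
\end{lemma}

\begin{proof}
Suppose two nodes are labelled $a$ and $\neg a$. The successors of the first carry the body of a rule for $a$, and some successor of the second carries the complement of a literal in this body. So the two nodes have successors with complementary labels. Repeat this until a pair of nodes recurs. We obtain two closed walks $W$ and $W'$ of the same positive length, with complementary labels at corresponding positions. Corresponding steps follow the same dependency edge.

By (P2), both walks contain a negative literal. Hence $W$ contains both signs and has a step that changes sign. This step lies on a cycle made of edges of $W$, which is an even loop. Since $\Gamma$ is adequate, some step of $W$ follows an edge of $\Gamma$.

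Among all such steps of $W$, choose one whose first literal $l$ has the least atom. It lies on a cycle made of edges of $W$, and by minimality that cycle has the mark $l$. The corresponding step of $W'$ starts at $\bar l$ and is minimal in $W'$ in the same sense. So it lies on a cycle with the mark $\bar l$, and $\mk(\Pi)$ is inconsistent.
\end{proof}

The two cycles at the end of this proof need not involve the same atoms. The order is what makes their marks complementary.

Parts (a) and (b) of the next lemma are familiar properties of justifications. We include proofs for completeness.

\begin{lemma}
\label{models}
Let $\Pi$ be a proof graph and $M$ a partial stable model.
\begin{itemize}
\item[(a)] If $\lit(\Pi)$ is consistent, some partial stable model contains it.
\item[(b)] $M$ is the set of labels of a uniform proof graph.
\item[(c)] If $\Gamma$ is adequate and $\mk(\Pi)\subseteq M$, then $\lit(\Pi)\subseteq M$.
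\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $S=\lit(\Pi)$ and $N_0=\{a\mid\neg a\in S\}$. The nodes labelled by atoms induce an acyclic graph, so by (P1) every atom of $S$ lies in $\Cn(N_0)$.

We claim that $N_0\subseteq F_P(X)$ for every set $X$ of atoms disjoint from $S$. Otherwise take $a\in N_0\cap\Cn(X)$ of least stage, and a rule that first derives it. Its positive body atoms have earlier stages, so they are not in $N_0$. Its negated atoms lie in $X$, so they are not in $S$. Thus $S$ contains the complement of no literal of this body, contrary to (P1) for $\neg a$.

The claim applies to $X=N_0$ because $S$ is consistent, and to $X=F_P(N_0)$ because the atoms of $S$ lie in $\Cn(N_0)$. So $N_0\subseteq F_P(N_0)$ and $N_0\subseteq F_P^2(N_0)$. Put $N_{j+1}=F_P^2(N_j)$. By monotonicity of $F_P^2$, these sets increase and satisfy $N_j\subseteq F_P(N_j)$. Their limit defines a partial stable model containing $S$.

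(b) Let $N$ define $M$, and take one node for each literal of $M$. Support an atom by the body of a rule that first derives it in $\Cn(N)$. If $\neg a\in M$, then $a\notin\Cn(F_P(N))$. So each rule for $a$ has a positive body atom in $F_P^2(N)=N$ or a negated atom in $\Cn(N)$. This gives a support of $\neg a$ inside $M$. Stages decrease along edges between atoms, and $M$ is consistent, so (P2) holds.

(c) Let $N$ define $M$, and call a node {\em bad} if its label is not in $M$. We choose a bad successor for each bad node. For a node labelled by an atom, one exists because $M$ contains the head of every rule whose body it contains.

If the label is $\neg a$, then $a\notin N$, so $a\in\Cn(F_P(N))$. Take a rule that first derives $a$ there, and a successor labelled by the complement of one of its body literals. This label is either an atom in $F_P(N)$, or a literal $\neg b$ with $b\in\Cn(F_P(N))$ of earlier stage than $a$. In both cases the successor is bad.

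If there is a bad node, the chosen edges lead to a cycle of bad nodes. It is not a negative loop, since stages would decrease all the way around. So it is an even loop, and its mark lies outside $M$, a contradiction.
\end{proof}

\subsection{Soundness and completeness of recycling}

The next two lemmas translate between outcomes and proof graphs.

\begin{lemma}
\label{tograph}
Let $C$ be an outcome of a goal $\Phi$ in $R^i$. There is a proof graph $\Pi$ such that $\lit(\Pi)$ satisfies $\Phi$ and
$$\mk(\Pi)\subseteq C\subseteq\lit(\Pi).$$
It can be chosen with $C=\mk(\Pi)$ if the series is lean, and with $C=\lit(\Pi)$ if the series is full.
\end{lemma}

\begin{proof}
We use induction on $i$, starting from the d-trees that give $C$. Delete each loop leaf, and redirect the edge into it to the earlier occurrence of its label on its chain.

Consider a recycled leaf with label $p$ and chosen context $D$. There is none if $i=0$. By Lemma~\ref{outcomes}, $D$ is an outcome of $p$ in an earlier system, so the induction hypothesis gives a graph $\Pi_D$. Attach a fresh copy of $\Pi_D$ by identifying the leaf with a node labelled $p$. The resulting graph $\Pi$ satisfies (P1), and its labels satisfy $\Phi$.

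No edge leaves an attached copy. So a cycle either lies in one copy or consists of tree edges and redirected edges of one d-tree. In the second case, start at a node $v$ of least depth on the cycle. The cycle descends until it takes its first redirected edge. That edge cannot lead above $v$, so it leads to a node of the descent. As a cycle repeats no node, this node is $v$. The cycle is therefore the loop of a deleted leaf. Conversely, each such loop is a cycle of $\Pi$.

This proves (P2). It also shows that $\mk(\Pi)$ consists of the marks of these loops together with the sets $\mk(\Pi_D)$. The two inclusions, and the equality for lean series, now follow from the definition of a policy and the induction hypothesis. For full series, note in addition that every node of a d-tree lies on the chain of a leaf.
\end{proof}

\begin{lemma}
\label{fromgraph}
Let $\Pi$ be a uniform proof graph whose labels satisfy $\Phi$. In every $R^i$, the goal $\Phi$ has an outcome $C\subseteq\lit(\Pi)$. If the series is lean, it has an outcome $C\subseteq\mk(\Pi)$.
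\end{lemma}

\begin{proof}
Let $S=\mk(\Pi)$ if the series is lean, and $S=\lit(\Pi)$ otherwise. We use induction on $i$. Select disjuncts of $\Phi$ so that the remaining literals are labels of $\Pi$, and grow d-trees using the supports of $\Pi$.

Since $\Pi$ is uniform, every loop that arises is a cycle of $\Pi$. It is therefore negative or even, and its mark, if any, lies in $\mk(\Pi)$. If a literal with a computed rule is reached, that rule was obtained in an earlier system. By the induction hypothesis and Lemma~\ref{outcomes}, it has a context $D\subseteq S$, which we choose. All contributions lie in the consistent set $S$, so their union is an outcome.
\end{proof}

\begin{theorem}
\label{main}
Let $P$ be a finite propositional normal program and let $\Gamma$ be adequate. Consider any series for $P$, with any policies and any use of absorption. For every $i\geq0$ and every result $T(C_1)\vee\cdots\vee T(C_m)$ of a goal $\Phi$ in $R^i$:
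\begin{enumerate}
\item each $C_j$ is contained in a partial stable model of $P$;
\item a partial stable model of $P$ satisfies $\Phi$ if and only if it contains some $C_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Soundness:} By Lemmas~\ref{outcomes} and~\ref{tograph}, there is a proof graph $\Pi$ whose labels satisfy $\Phi$, with $\mk(\Pi)\subseteq C_j\subseteq\lit(\Pi)$. Since $C_j$ is consistent, Lemma~\ref{conflict} shows that $\lit(\Pi)$ is consistent. Lemma~\ref{models}(a) gives a partial stable model containing $\lit(\Pi)$, and hence $C_j$. By Lemma~\ref{models}(c), any partial stable model containing $C_j$ contains $\lit(\Pi)$, and so satisfies $\Phi$.

{\em Completeness:} Let the partial stable model $M$ satisfy $\Phi$. By Lemmas~\ref{models}(b) and~\ref{fromgraph}, $\Phi$ has an outcome contained in $M$. By Lemma~\ref{outcomes}, this outcome contains some $C_j$.
\end{proof}

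Under the full policy, every context for a literal $g$ contains $g$, and we recover Theorem~\ref{old}. Under any other policy, the sets $C_j\cup\{g\}$ have all the properties stated there.

\subsection{Invariance of the answers}

Different occurrences of a literal in a derivation may be proved in different ways, and recycling changes which combinations are available. To compare the systems of a series, we must make a proof graph uniform without creating new marks.

We use parity games. Two players move a token on a finite graph whose moves carry integer priorities, and each position belongs to one player. A player who cannot move loses. The first player wins an infinite play if the least priority occurring infinitely often is even. The {\em positional determinacy theorem} \cite{emerson,zielonka} gives her a single strategy, depending only on the current position, that wins from every position from which she can win. Priorities are usually put on positions; subdividing the moves gives the present form.

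\begin{lemma}
\label{uniform}
Let $\Gamma$ be adequate and consist of negative edges. For every proof graph $\Pi$ with consistent labels, there is a uniform proof graph $\Pi'$ with $\lit(\Pi')=\lit(\Pi)$ and $\mk(\Pi')\subseteq\mk(\Pi)$.
\end{lemma}

\begin{proof}
Let $S=\lit(\Pi)$, and number the atoms $1,\ldots,n$ in increasing order. Give a step $l\prec l'$, where the atom of $l$ has number $j$, the priority
$$
\begin{array}{ll}
2j & \mbox{if it follows an edge of $\Gamma$ and $l\in\mk(\Pi)$,}\\
2j+1 & \mbox{if it follows an edge of $\Gamma$ and $l\notin\mk(\Pi)$,}\\
2n+2 & \mbox{if it follows no edge of $\Gamma$ and $l$ is negative,}\\
2n+3 & \mbox{if it follows no edge of $\Gamma$ and $l$ is an atom.}
\end{array}
$$
A loop within $S$ is not odd. If it is positive, its least priority is $2n+3$. If it is negative, it has no mark and its least priority is $2n+2$. If it is even, its least priority is that of the step leaving its mark. Hence:
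\begin{itemize}
\item[$(*)$] The least priority of a loop within $S$ is even if and only if the loop is not positive and its mark, if any, lies in $\mk(\Pi)$.
\end{itemize}

Consider the following game. From a literal $l\in S$, the first player moves to a node $v$ of $\Pi$ labelled $l$, with priority $2n+3$. From $v$, the second player moves to the label $l'$ of a successor of $v$, with the priority of $l\prec l'$.

The first player wins from every $l\in S$ by always answering $l'$ with a successor of $v$ labelled $l'$. She can always move, and an infinite play traces a walk in $\Pi$. Among the edges used infinitely often, one of least priority lies on a cycle made of such edges. Its priority is even by (P2) and $(*)$.

A positional winning strategy selects one node $v_l$ for each $l\in S$. Let $\Pi'$ have the node set $S$, with edges from $l$ to the labels of the successors of $v_l$. Then (P1) holds. The second player can repeat any cycle of $\Pi'$ forever against this strategy, so the least priority of that cycle is even. Now $(*)$ gives (P2) and $\mk(\Pi')\subseteq\mk(\Pi)$.
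\end{proof}

\begin{theorem}
\label{invariance}
Let $\Gamma$ be adequate and consist of negative edges, as in the default choice. In a lean series, every goal has the same reduced result in $R^i$ as in $R^0$, up to the order of disjuncts. The same holds in a full series.
\end{theorem}

\begin{proof}
Let the series be lean, and let $C$ be an outcome of $\Phi$ in $R^i$. By Lemma~\ref{tograph}, $C=\mk(\Pi)$ for a proof graph whose labels satisfy $\Phi$. These labels are consistent by Lemma~\ref{conflict}. Take $\Pi'$ from Lemma~\ref{uniform}. By Lemma~\ref{fromgraph}, in any $R^j$ the goal has an outcome contained in $\mk(\Pi')\subseteq C$.

As $i$ and $j$ are arbitrary, all systems of the series have the same minimal outcomes, and Lemma~\ref{outcomes} applies. For a full series, use the same argument with $\lit$ in place of $\mk$.
\end{proof}

The next corollary identifies the literals that a lean system recycles as plain consequences, with nothing left of their proofs.

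\begin{corollary}
Let $\Gamma$ be as in Theorem~\ref{invariance}. In any system of a lean series, a literal has the reduced result $T(\emptyset)$ if and only if it belongs to the well-founded model.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{main}. For sufficiency, put $N_0=\emptyset$ and $N_{j+1}=F_P^2(N_j)$. In the well-founded model, let the level of an atom $a$ be the least $j$ with $a\in\Cn(N_j)$, and that of $\neg a$ the least $j$ with $a\in N_j$.

Support an atom of level $j$ by the body of a rule that first derives it in $\Cn(N_j)$. If $\neg a$ has level $j+1$, each rule for $a$ has a positive body atom in $N_{j+1}$ or a negated atom in $\Cn(N_j)$; choose its support accordingly. Levels never increase along an edge, and they decrease from a negative literal to an atom. Between atoms of equal level, stages decrease. We obtain a uniform proof graph whose cycles are all negative loops, and these have no marks. By Lemma~\ref{fromgraph}, each of its labels has the outcome $\emptyset$.
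\end{proof}

\section{Recycling in Abductive Rewrite Systems}
\label{abduction}

Let $A\subseteq{\cal L}$ be a set of {\em abducibles}, for which $P$ has no rules. A {\em complete hypothesis} $H$ consists of exactly one of $a$ and $\neg a$ for each $a\in A$. Let $P_H$ be $P$ with the atoms of $H$ added as facts. We say that $H$ {\em explains} a literal $g$ if some partial stable model of $P_H$ contains $g$.

We use the standard encoding of abducibles by even loops \cite{satoh}. The program $P^A$ adds to $P$ the rules $a\leftarrow\Not a'$ and $a'\leftarrow\Not a$ for each $a\in A$, where $a'$ is new. Let $\Gamma$ consist of an adequate set for $P$ and the edges from $a$ to $a'$. It is adequate for $P^A$. In a lean system an abducible literal $l$ is then rewritten to $T(\{l\})$, so the added rules need not be executed.

\begin{corollary}
With this $\Gamma$, let $T(C_1)\vee\cdots\vee T(C_m)$ be a result of a literal $g$ over ${\cal L}$ in any system of a lean series for $P^A$. A complete hypothesis explains $g$ if and only if it contains all the abducible literals of some $C_j$.
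\end{corollary}

\begin{proof}
Fix $H$. Suppose $N$ contains $a'$ but not $a$ whenever $a\in H$, and $a$ but not $a'$ whenever $\neg a\in H$. Then the same is true of $F_{P^A}(N)$, and $F_{P^A}(N)\cap{\cal L}=F_{P_H}(N\cap{\cal L})$. So the partial stable models of $P_H$ are the restrictions to ${\cal L}$ of those of $P^A$ that contain $H$.

If $H$ explains $g$, some partial stable model of $P^A$ thus contains $H\cup\{g\}$. By Theorem~\ref{main} it contains some $C_j$, whose abducible literals must lie in $H$. Conversely, if they do, $C_j\cup H$ is an outcome of $g\wedge\bigwedge H$. By Lemma~\ref{outcomes} and Theorem~\ref{main}, a partial stable model of $P^A$ satisfies this goal, so $H$ explains $g$.
\end{proof}

If $P$ has no even cycle, the empty set is adequate for it, and the stored answers contain abducible literals only. Explanations can then be recycled just as they are, even in the presence of odd cycles. In general, the default choice for $P$ adds one literal for each even loop that was used.

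\section{A Recycling Strategy}
\label{strategy}

Lin and You suggest computing a literal before those that depend on it. We apply this to the strongly connected components of the dependency graph, treating each component after all those reachable from it. In each round we compute reduced results for all literals of one component and install them as computed rules. With marks, the cost of this strategy can be bounded.

Let $\|P\|$ be the size of $P$, including its set of atoms. Let $s$ be the largest number of atoms in a component. Let $d\geq2$ bound the number of literals and constants produced by one step of literal rewriting.

\begin{theorem}
\label{upper}
Suppose we are given a set $K$ of $k$ atoms that meets every even cycle of $P$. Let $\Gamma$ be an adequate set of edges starting in $K$, for instance all of them. In a lean series, every reduced result has at most $3^k$ contexts, each with at most $k$ literals. The strategy above computes such results for all literals in time $9^k d^s\|P\|^{O(1)}$.
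\end{theorem}

\begin{proof}
A lean context is a consistent set of marks, and every mark has its atom in $K$. This gives the size bounds.

Under the strategy, literal rewriting is applied only within the current component, so it nests at most $s$ deep. It produces $O(d^s)$ literal occurrences, constants and binary connectives. Apply the loop and recycling rules, and then simplify from the inside out, reducing after each connective. A connective combines two lists of at most $3^k$ contexts. Forming the new list, removing duplicates by sorting, and testing the remaining pairs for inclusion takes time $9^k\|P\|^{O(1)}$. There are $2|{\cal L}|$ literals to treat.
\end{proof}

No such bound holds for full contexts, under any strategy.

\begin{example}
Take the fact $p_0$ and, for $1\leq j\leq n$, the rules
$$p_j\leftarrow x_j.\qquad p_j\leftarrow y_j.\qquad x_j\leftarrow p_{j-1}.\qquad y_j\leftarrow p_{j-1}.$$
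Under the full policy, the outcomes of $p_n$ in $R^0$ are the sets $\{p_0,\ldots,p_n,z_1,\ldots,z_n\}$ with $z_j\in\{x_j,y_j\}$. They are pairwise incomparable. By Theorem~\ref{invariance}, every result of $p_n$ in every full series has at least $2^n$ contexts, even with absorption. Here $k=0$ and $s=1$, and the lean strategy obtains $p_n\rightarrow T(\emptyset)$ in $O(n)$ rewrite steps.
\end{example}

\section{Limits of Recycling}
\label{limits}

We first show that adequacy is the exact graph condition for Theorem~\ref{main}.

\begin{theorem}
Let $\Sigma$ be a finite directed graph with positive and negative edges, and let $\Gamma$ be a set of its edges. The conclusions of Theorem~\ref{main} hold for all lean series, over all programs whose dependency graph is a subgraph of $\Sigma$, if and only if $\Gamma$ contains an edge of every even cycle of $\Sigma$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{main}. Suppose an even cycle avoids $\Gamma$. Form the program with a rule $u\leftarrow v$ for each positive edge from $u$ to $v$ on the cycle, and a rule $u\leftarrow\Not v$ for each negative one. For an atom $a$ on the cycle, both $a$ and $\neg a$ end in even loops without marks. So $a\wedge\neg a$ has the result $T(\emptyset)$, although no partial stable model satisfies it.
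\end{proof}

The next bound applies to arbitrary lists of contexts, however they are obtained. Its proof uses the symmetric Boolean function that gives the classical $\Omega(3^k/k)$ bound on the number of prime implicants; see \cite{chandra}.

\begin{theorem}
\label{lower}
For every $k=3t\geq3$ there is a program of size $O(k^2)$, whose even cycles are met by $k$ atoms, and an atom $g$ with the following property. Let $D_1,\ldots,D_m$ be any contexts, and install $g\rightarrow T(D_1)\vee\cdots\vee T(D_m)$ as a computed rule in $R^0$, under any policy. Suppose that in the resulting system
\begin{itemize}
\item[(i)] every conjunction of literals with a result other than $F$ is satisfied by a partial stable model, and
\item[(ii)] every partial stable model containing $g$ contains a context of a result of $g$.
\end{itemize}
Then $m\geq k!/(t!)^3=\Theta(3^k/k)$.
\end{theorem}

\begin{proof}
Take the facts $u_{i,0}$ and $v_{i,0}$ for $0\leq i\leq k$, the rule $g\leftarrow u_{k,t},v_{k,t}$, and for $1\leq i\leq k$ and $1\leq j\leq t$ the rules
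$$
\begin{array}{lll}
a_i\leftarrow\Not b_i. & u_{i,j}\leftarrow u_{i-1,j}. & u_{i,j}\leftarrow u_{i-1,j-1},a_i.\\
b_i\leftarrow\Not a_i. & v_{i,j}\leftarrow v_{i-1,j}. & v_{i,j}\leftarrow v_{i-1,j-1},b_i.
\end{array}
$$
The atoms $a_i$ meet all cycles. No partial stable model contains both $a_i$ and $b_i$. Such a model contains $g$ exactly when it contains at least $t$ of the $a_i$ and at least $t$ of the $b_i$.

Let $I,J\subseteq\{1,\ldots,k\}$ be disjoint sets of size $t$. Iterating $F_P^2$ from $\{b_i\mid i\in I\}\cup\{a_i\mid i\in J\}$ gives a partial stable model $M_{I,J}$. It contains $a_i$ and $\neg b_i$ for $i\in I$, and $\neg a_i$ and $b_i$ for $i\in J$, and it leaves the other pairs undefined. It contains $g$, so by (ii) it contains one of the stored contexts, say $D$.

Suppose that for some $i\in I$ the context $D$ has no literal on $a_i$ or $b_i$. Put $I'=I\setminus\{i\}$ and consider the goal
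$$g\wedge\bigwedge_{j\in I'}a_j\wedge\bigwedge_{j\notin I'}b_j.$$
The conjunct $g$ has an outcome contained in $D\cup\{g\}$. Each $a_j$ has one contained in $\{a_j,\neg b_j\}$, and each $b_j$ has one contained in $\{\neg a_j,b_j\}$. Their union is consistent, so the goal does not have the result $F$. (Lemma~\ref{outcomes} makes no assumption on the origin of computed rules.) But a partial stable model satisfying the goal would contain $g$ and only $t-1$ of the atoms $a_j$. This contradicts (i).

So $D$ contains $a_i$ or $\neg b_i$ for each $i\in I$. By symmetry it contains $b_i$ or $\neg a_i$ for each $i\in J$. As $D\subseteq M_{I,J}$, it determines the pair $(I,J)$. There are $k!/(t!)^3$ such pairs, and Stirling's formula gives the estimate.
\end{proof}

\section{Concluding remarks and future work}

For finite propositional normal programs, recycling needs only one literal from each even loop of a proof, provided that this literal is chosen by a common order among the changes of sign. Keeping just these literals and deleting subsumed answers makes the answers independent of the recycling history. Choosing the marks on $k$ atoms that meet the even cycles gives computed rules whose worst-case number of contexts is optimal up to a factor $O(k)$.

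Several questions remain. The time bound of Theorem~\ref{upper} is exponential in the size of a component, because only results of top-level goals are recycled. It would be useful to recycle subgoal answers that still depend on their chains. Invariance for lean series has been proved only when $\Gamma$ consists of negative edges. Finally, the savings shown here are theoretical, and the effect of marks on practical programs, such as the logistics domain of \cite{ly07}, has yet to be measured.

\end{document}
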